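# A Short Proof of the Oracle Property in Semiparametric Expectile Regression with Heavy-tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Yan and Zhang (2019) studied partially linear additive expectile regression with the SCAD or MCP penalty. Their main theorem says that, with probability tending to one, the oracle estimator is a local minimizer of the penalized loss. We give a short proof that controls the fitted values first, through one deterministic projection inequality. It needs no quadratic expansion of the loss, no linear representation of the estimator and no difference-of-convex calculus. It also gives a stronger conclusion: the restriction $p=o((n\lambda^2)^k)$ for errors with $2k$ moments becomes $\log p=o(n\lambda^2)$ for errors with two moments. The original proof uses two nondegeneracy properties of the design that are missing from its list of conditions. We state them explicitly and show by examples that the theorem is false if either is dropped.

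## 1. Introduction

High-dimensional data are often heteroscedastic and heavy-tailed, and some covariates may act on the response nonlinearly. Expectile regression (Newey and Powell, 1987) describes heterogeneity through the asymmetric squared loss

$$\phi_\alpha(t)=|\alpha-\mathbb I(t<0)|\,t^2,\qquad 0<\alpha<1. \tag{1.1}$$

For sparse linear models, Gu and Zou (2016) analyzed this loss under sub-Gaussian errors, and Zhao, Chen and Zhang (2018) under finitely many moments. Man et al. (2024) handled heavy tails by modifying the loss. For partially linear models with a nonconvex penalty, Xie and Huang (2009) treated least squares and Sherwood and Wang (2016) treated quantile regression.

Zhao, Yan and Zhang (2019), hereafter ZYZ, carried the approach of Sherwood and Wang over to expectiles. Their main result, Theorem 3.2, rests on twelve lemmas. They orthogonalize the design, expand the loss uniformly over growing balls, control the sign changes of the residuals, and approximate the oracle coefficients by a linear statistic. They then apply the difference-of-convex criterion of Tao and An (1997).

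In this article we show that none of these steps is needed. Local minimality only asks that the active coefficients be large and the inactive derivatives be small. Both follow from a bound on the fitted values. Since every difference quotient of $\phi_\alpha'$ lies between two positive constants, that bound can be proved as in least squares.

The tools are classical. The curvature bounds for $\phi_\alpha$ appear in Gu and Zou (2016), and our second-moment treatment of the Gram matrix follows Newey (1997). Direct criteria for local minimality appear in Kim et al. (2008) and Fan and Lv (2011). We split each derivative into noise and fitting error, as ZYZ do. For the noise we use the symmetrization proof of Nemirovski's inequality (Dümbgen et al., 2010), an inequality applied to Lasso-type estimators by Lounici (2008) and Hebiri and van de Geer (2011). Our contribution is the short route to the semiparametric theorem, its wider range of $p$, and the correction of its hypotheses. Apart from textbook facts, we cite without proof only the approximation order of splines.

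Section 2 defines the estimator, and Section 3 states the conditions and theorems. Section 4 shows why the printed conditions of ZYZ need correcting. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Partially linear additive expectile regression

The observations $(Y_i,x_i,z_i)\in\mathbb R\times\mathbb R^p\times[0,1]^d$, $1\le i\le n$, are independent. Here $d$ is fixed and $p$ may grow with $n$. With $\psi=\phi_\alpha'$, the model is

$$Y_i=x_i'\beta^*+g_0(z_i)+\epsilon_i,\qquad \mathbb E[\psi(\epsilon_i)\mid x_i,z_i]=0. \tag{2.1}$$

The second equation says that the conditional $\alpha$-expectile of $\epsilon_i$ is zero. Let $A=\{j:\beta_j^*\ne0\}$ and $q_n=|A|$. Write $x_{Ai}$ for the active part of $x_i$, and $X_A$ for the matrix with rows $x_{Ai}'$.

Let $r=m+\nu$, with $m$ a positive integer and $0<\nu\le1$. Denote by $\mathcal A_r$ the linear space of additive functions $\sum_{j\le d}g_j(z_j)$ in which each $g_j^{(m)}$ is Hölder continuous of order $\nu$.

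Let $\Pi(z)\in\mathbb R^{D_n}$ consist of the constant $1$ and, for each coordinate, the B-splines of a fixed order at least $r$ with $k_n$ quasi-uniform interior knots. Thus $D_n\asymp k_n$. Put $\mathcal S_n=\{\Pi(\cdot)'\xi:\xi\in\mathbb R^{D_n}\}$. For $g\in\mathcal A_r$,

$$\min_{f\in\mathcal S_n}\ \sup_z|f(z)-g(z)|\le Ck_n^{-r}, \tag{2.2}$$

where $C$ depends on $g$ only through the Hölder constants of its components (Schumaker, 2007, Chapter 6).

### 2.2. The penalized loss

The objective function is

$$L(\beta,\xi)=L_n(\beta,\xi)+\sum_{j=1}^pP_\lambda(|\beta_j|),\qquad L_n(\beta,\xi)=\frac1n\sum_{i=1}^n\phi_\alpha\big(Y_i-x_i'\beta-\Pi(z_i)'\xi\big).$$

We require of the penalty only that, for some fixed $a>0$,

$$P_\lambda(0)=0,\qquad \lim_{t\downarrow0}P_\lambda(t)/t=\lambda,\qquad P_\lambda\text{ is constant on }[a\lambda,\infty). \tag{2.3}$$

Both SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) satisfy (2.3).

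## 3. Asymptotic theory

### 3.1. Oracle study

An *oracle estimator* $(\hat\beta,\hat\xi)$ is any minimizer of $L_n$ subject to $\beta_j=0$ for $j\notin A$. Put $\hat g=\Pi'\hat\xi$. As a function of the vector of fitted values, the loss is coercive and strictly convex. Hence oracle estimators exist and all have the same fitted values.

Let $\varphi(t)=\psi'(t)$ for $t\ne0$, and let $\varphi(0)$ be any fixed number between the two slopes of $\psi$. Then

$$\kappa\le\varphi\le2,\qquad \kappa=2\min(\alpha,1-\alpha).$$

As in ZYZ, set $w_i=\mathbb E[\varphi(\epsilon_i)\mid x_i,z_i]$ and, for $j\in A$,

$$h_j^*=\arg\min_{h\in\mathcal A_r}\sum_{i=1}^n\mathbb E\big[w_i(x_{ij}-h(z_i))^2\big],\qquad \delta_{ij}=x_{ij}-h_j^*(z_i). \tag{3.1}$$

Let $\delta_i=(\delta_{ij})_{j\in A}$, and let $\Delta_n$ have rows $\delta_i'$. Each numbered condition below is implied by the condition with the same number in ZYZ. All constants are independent of $n$.

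**Condition 3.1.** $\mathbb E(\epsilon_i^2\mid x_i,z_i)\le C$ for all $i$.

**Condition 3.2.** $|x_{ij}|\le M_1$ for all $i,j$, and $\mathbb E\delta_{ij}^4\le M_2$ for all $i$ and $j\in A$. With probability tending to one, $\lambda_{\max}(n^{-1}X_A'X_A)\le C_2$.

**Condition 3.3.** $g_0\in\mathcal A_r$ for some $r>3/2$, and $k_n\asymp n^{1/(2r+1)}$.

**Condition 3.4.** $q_n=O(n^{C_3})$ for some $C_3<1/2$.

The next condition records the two properties of the design that ZYZ use without listing.

**Condition I (Identifiability).**

(a) With probability tending to one, $\lambda_{\min}(n^{-1}\Delta_n'\Delta_n)\ge C_1>0$.

(b) Every $f\in\mathcal S_n$ satisfies $\sup_z f(z)^2\le Ck_n\,n^{-1}\sum_i\mathbb Ef(z_i)^2$.

ZYZ print (a) with $\lambda_{\max}$ in place of $\lambda_{\min}$. However, their Lemma 6.6 uses a bounded inverse of $n^{-1}\sum_iw_i\delta_i\delta_i'$, which amounts to (a).

Part (b) follows by Cauchy–Schwarz if $\mathcal S_n$ has a basis whose vector of values has bounded norm and whose population Gram matrix has eigenvalues at least $c/k_n$. These are the spline properties relied on in their Lemma 6.2.

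Part (b) also holds whenever the $z_i$ have densities bounded below on $[0,1]^d$ by a positive constant. To see this, write $f=\mu+\sum_jf_j(z_j)$ with $\int f_j=0$, so that $\int f^2=\mu^2+\sum_j\int f_j^2$. Equivalence of norms on polynomials of fixed degree, rescaled to each knot interval, gives $\sup f_j^2\le Ck_n\int f_j^2$, and (b) follows.

**Theorem 3.1.** *Assume Conditions 3.1–3.4 and I.*

*(i) The oracle estimator satisfies*

$$\|\hat\beta_A-\beta_A^*\|^2+\frac1n\sum_{i=1}^n\big(\hat g(z_i)-g_0(z_i)\big)^2=O_p\Big(\frac{q_n+k_n}{n}\Big).$$

*(ii) Suppose also that $\mathbb P(|\epsilon_i|\le t\mid x_i,z_i)\le Ct$ for all $t>0$, and that the Hölder constants of the components of the $h_j^*$ are uniformly bounded. Then $\|\hat\beta_A-\beta_A^*\|=O_p(\sqrt{q_n/n})$.*

The main theorem uses only part (i). Part (ii) is included to recover the remaining assertion of Theorem 3.1 of ZYZ. Its two hypotheses are used in the proofs of their Lemmas 6.7 and 6.3, respectively.

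### 3.2. Oracle property

**Condition 3.5 (Beta-min condition).** $\min_{j\in A}|\beta_j^*|\ge C_5n^{-(1-C_4)/2}$ for some $C_5>0$ and $C_3<C_4<1$.

Let $\mathcal E(\lambda)$ denote the set of local minimizers of $L$.

**Theorem 3.2.** *Assume Conditions 3.1–3.5 and I, and let the penalty satisfy (2.3). Suppose that*

$$\lambda=o\big(n^{-(1-C_4)/2}\big),\qquad q_n+k_n+\log p=o(n\lambda^2). \tag{3.2}$$

*Then, with probability tending to one, every oracle estimator belongs to $\mathcal E(\lambda)$.*

ZYZ assume bounded conditional moments of order $2k$ for some $k\ge1$, the same restrictions on $\lambda,q_n,k_n$, and $p=o((n\lambda^2)^k)$. Since $n\lambda^2\to\infty$, the last assumption gives $\log p=o(n\lambda^2)$. Theorem 3.2 therefore covers their whole range of parameters, for every $k$ and both penalties.

It also shows that, for the bounded covariates they consider, heavy tails do not force $p$ to be polynomial in $n$. A finite variance already permits $p=\exp(n^b)$ for any $b<C_4$, with a suitable $\lambda$, whenever their conditions on $\lambda$ can be met.

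## 4. Two examples

We show that neither part of Condition I can be dropped, even when all the printed conditions of ZYZ hold.

Take the SCAD penalty, $\alpha=1/2$, $g_0=0$, $r=2$, $C_4=3/4$ and $\lambda=n^{-1/4}$. Let $\sigma_i,\tau_i$ be uniform random signs, let $B_i$ be Bernoulli with mean $n^{-2}$, and let $z_{i1}$ be uniform on $[0,1]$, all independent. Put

$$x_{i1}=\sigma_i+n^{-2}\tau_i,\qquad \beta_1^*=1+\lambda/2,\qquad \epsilon_i=\tau_i(B_i-n^{-2}).$$

Complete the model in one of two ways.

1. Take $d=1$, $q_n=2$, $x_{i2}=\sigma_i$ and $\beta_2^*=1$.
2. Take $d=2$, $q_n=1$ and $z_{i2}=z_{i1}+n^{-2}\sigma_i \pmod 1$.

To have $p>n$, add $n$ independent random signs as inactive covariates.

In both models $x_i$ is centered and independent of each single coordinate of $z_i$. Hence $h_j^*=0$ and $\Delta_n=X_A$. For $n\ge2$, the largest eigenvalue of $n^{-1}X_A'X_A$ always lies in $[1/2,3]$. The errors are bounded, so the printed hypotheses of ZYZ hold with $k=3$. Moreover, the first model satisfies I(b) and the second satisfies I(a).

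Let $X_1=(x_{i1})_{i\le n}$, and let $V\subset\mathbb R^n$ be the span of the other columns of the oracle design, including the splines. With probability at least $1-2/n$, all $B_i$ vanish and $\sigma\in V$. In the second model this is because $\sigma_i=n^2(z_{i2}-z_{i1})$ unless reduction modulo $1$ occurs. On this event, $Y-(\lambda/2)X_1\in V$.

The vector $\tau$ is independent of $V$, so its projection onto $V$ has expected squared length at most $D_n+1$. Since $\|\tau\|^2=n$, Markov's inequality gives $\mathbb P(\tau\in V)\le(D_n+1)/n\to0$.

Thus, with probability tending to one, $Y-(\lambda/2)X_1\in V$ and $X_1\notin V$. Every oracle estimator then has zero residuals and $\hat\beta_1=\lambda/2$. At such a point $\partial L/\partial\beta_1=\lambda\ne0$, so no oracle estimator is a local minimizer.

## 5. Appendix

### 5.1. Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The positive constants $c,C$ may change between occurrences. Put $\rho_n=\sqrt{(q_n+k_n)/n}$.

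For an array $(T_i)$, let $\mathbb E_nT=n^{-1}\sum_iT_i$ and $\bar{\mathbb E}T=n^{-1}\sum_i\mathbb ET_i$. For independent vectors or matrices, adding variances gives

$$\mathbb E\|\mathbb E_nT-\bar{\mathbb E}T\|^2\le n^{-1}\bar{\mathbb E}\|T\|^2. \tag{5.1}$$

Let $g_n\in\mathcal S_n$ approximate $g_0$ as in (2.2). Define the noise, the approximation error and the fitting error by

$$\eta_i=\psi(\epsilon_i),\qquad u_i=g_n(z_i)-g_0(z_i),\qquad v_i=x_{Ai}'(\hat\beta_A-\beta_A^*)+\hat g(z_i)-g_0(z_i).$$

By Condition 3.3, $\|u\|^2\le Cnk_n^{-2r}\le Ck_n$. The oracle residuals are $\epsilon_i-v_i$, and we have the exact identity

$$\psi(\epsilon_i-v_i)=\eta_i-\omega_iv_i,\qquad \omega_i=\int_0^1\varphi(\epsilon_i-tv_i)\,dt\in[\kappa,2]. \tag{5.2}$$

### 5.2. Lemmas and proofs of the theorems

**Lemma 5.1 (Fitted values).** *Under Conditions 3.1 and 3.3, $\|v\|/\sqrt n=O_p(\rho_n)$.*

**Proof.** Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto the column space of the matrix with rows $(x_{Ai}',\Pi(z_i)')$, and let $\Omega=\operatorname{diag}(\omega_i)$. By (5.2), the first-order conditions of the oracle problem read $Q\Omega v=Q\eta$. Since $v-u$ lies in that column space, $v=Qv+(I-Q)u$. Therefore

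$$\kappa\|v\|^2\le v'\Omega v=v'Q\eta+u'(I-Q)\Omega v\le\|v\|\big(\|Q\eta\|+2\|u\|\big).$$

Given the covariates, the $\eta_i$ are independent and centered, with bounded variances. Hence $\mathbb E\|Q\eta\|^2\le C\,\mathbb E\operatorname{tr}Q\le C(q_n+D_n)$. Together with $\|u\|^2\le Ck_n$, this proves the lemma. ∎

To pass from fitted values to coefficients, let $\Phi(z)$ list a basis of $\mathcal S_n$ with $\bar{\mathbb E}[\Phi\Phi']=I$. Such a basis exists by I(b). Applying I(b) to $f=\Phi(z)'\Phi(\cdot)$ gives $\|\Phi(z)\|^2\le Ck_n$. Hence

$$U_i=(x_{Ai}',\Phi(z_i)')'\quad\text{satisfies}\quad\|U_i\|^2\le C(q_n+k_n).$$

**Lemma 5.2 (Design matrix).** *Under Conditions 3.2–3.4 and I, $\lambda_{\min}(\mathbb E_n[UU'])\ge c$ with probability tending to one.*

**Proof.** Let $G=\bar{\mathbb E}[UU']$. By (5.1),

$$\mathbb E\|\mathbb E_n[UU']-G\|^2\le C(q_n+k_n)^2/n\to0.$$

It therefore suffices to bound $G$ below. With Condition 3.2, the same estimate gives $\lambda_{\max}(\bar{\mathbb E}[x_Ax_A'])\le2C_2$ for large $n$.

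The first-order condition for (3.1) is

$$\bar{\mathbb E}[w\,\delta f(z)]=0 \tag{5.3}$$

for $f\in\mathcal A_r$. By polynomial approximation it holds for every continuous additive $f$. Also, for large $n$ the event in I(a) has probability at least $1/2$, so

$$\Sigma:=\bar{\mathbb E}[w\,\delta\delta']\succeq\kappa\,\mathbb E[n^{-1}\Delta_n'\Delta_n]\succeq(\kappa C_1/2)\,I. \tag{5.4}$$

Let $\theta=(b',\gamma')'$. The difference $U'\theta-\delta'b$ is a continuous additive function of $z$. By (5.3), Pythagoras' theorem and (5.4),

$$2\,\theta'G\theta\ge\bar{\mathbb E}[w(U'\theta)^2]\ge b'\Sigma b\ge c\|b\|^2.$$

Finally, $\|\gamma\|^2=\bar{\mathbb E}(U'\theta-x_A'b)^2\le2\theta'G\theta+4C_2\|b\|^2$. Hence $\|\theta\|^2\le C\,\theta'G\theta$. ∎

**Proof of Theorem 3.1(i).** Write $\hat b=\hat\beta_A-\beta_A^*$, $\hat g-g_n=\Phi'\hat\gamma$ and $\hat\theta=(\hat b',\hat\gamma')'$. Then $U_i'\hat\theta=v_i-u_i$, so Lemmas 5.1 and 5.2 give

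$$\|\hat\theta\|=O_p(\rho_n). \tag{5.5}$$

This bounds $\hat b$. The vector with entries $\hat g(z_i)-g_0(z_i)$ is $v-X_A\hat b$, which has norm $O_p(\sqrt n\rho_n)$ by Lemma 5.1 and Condition 3.2. ∎

**Lemma 5.3 (Derivatives at the oracle estimator).** *Let $s_j=(\partial L_n/\partial\beta_j)(\hat\beta,\hat\xi)$. Under Conditions 3.1–3.3,*

$$\max_{j\le p}|s_j|=O_p\big(\rho_n+\sqrt{\log(2p)/n}\big).$$

**Proof.** By (5.2) and Cauchy–Schwarz,

$$|s_j|\le\frac1n\Big|\sum_ix_{ij}\eta_i\Big|+\frac{2M_1\|v\|}{\sqrt n}.$$

Lemma 5.1 bounds the last term. For the first, take independent uniform signs $\sigma_i$, independent of the data, and put $Z=\max_j|\sum_i\sigma_ix_{ij}\eta_i|$. Conditionally on the data, Jensen's inequality and $\cosh y\le e^{y^2/2}$ give

$$\exp(t\,\mathbb E_\sigma Z)\le2p\exp\big(t^2M_1^2\|\eta\|^2/2\big),\qquad t>0.$$

Optimizing over $t$ yields $\mathbb E_\sigma Z\le M_1\|\eta\|\sqrt{2\log(2p)}$. The vectors $\eta_ix_i$ are independent and centered. Symmetrization (subtract an independent copy and insert the signs) therefore gives

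$$\mathbb E\max_j\Big|\sum_ix_{ij}\eta_i\Big|\le2\,\mathbb EZ\le C\sqrt{n\log(2p)}.\qquad∎$$

**Proof of Theorem 3.2.** By (3.2) and Condition 3.5,

$$\rho_n+\sqrt{\log(2p)/n}=o(\lambda),\qquad \min_{j\in A}|\beta_j^*|/\lambda\to\infty.$$

By Theorem 3.1(i) and Lemma 5.3, with probability tending to one,

$$\min_{j\in A}|\hat\beta_j|>a\lambda,\qquad \max_{j\notin A}|s_j|\le\lambda/2.$$

On the event of Lemma 5.2 all oracle estimators have the same $\hat\beta$, so this holds for all of them at once.

Now take $(\beta,\xi)$ sufficiently close to $(\hat\beta,\hat\xi)$. By (2.3), the penalty terms with $j\in A$ do not change, and $P_\lambda(|\beta_j|)\ge\lambda|\beta_j|/2$ for $j\notin A$. The function $L_n$ is convex, and its derivatives in $\beta_A$ and $\xi$ vanish at $(\hat\beta,\hat\xi)$. Consequently

$$L(\beta,\xi)-L(\hat\beta,\hat\xi)\ge\sum_{j\notin A}\big\{s_j\beta_j+P_\lambda(|\beta_j|)\big\}\ge0.\qquad∎$$

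### 5.3. The sharper coefficient rate

This subsection is not used in the proof of Theorem 3.2.

**Proof of Theorem 3.1(ii).** For those $n$ with $q_n>k_n$, part (i) suffices, so assume $q_n\le k_n$. Since $r>3/2$, we have $k_n^2=o(\sqrt n)$. By (5.5),

$$\max_i|v_i|\le\|\hat\theta\|\max_i\|U_i\|+Ck_n^{-r}=O_p(k_n/\sqrt n)=o_p(1/k_n).$$

Write $\varphi_i=\varphi(\epsilon_i)$. With probability tending to one, it follows from (5.2) that $\omega_i=\varphi_i$ for every $i$ with $|\epsilon_i|>1/k_n$.

Approximate each $h_j^*$ by a spline $\tilde h_j$ as in (2.2), and put $e_i=(h_j^*(z_i)-\tilde h_j(z_i))_{j\in A}$. Then $\|e_i\|\le C\sqrt{q_n}\,k_n^{-r}$. Since $\delta_{ij}+e_{ij}=x_{ij}-\tilde h_j(z_i)$, the oracle first-order conditions give $\mathbb E_n[(\delta+e)(\eta-\omega v)]=0$. Using $v_i=U_i'\hat\theta+u_i$, we rewrite this as

$$\mathbb E_n[\varphi\,\delta U']\,\hat\theta=\mathbb E_n[(\delta+e)\eta]-\mathbb E_n[\varphi\,\delta u]-\mathbb E_n[\omega\,ev]-\mathbb E_n[(\omega-\varphi)\,\delta v]. \tag{5.6}$$

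The first two terms on the right have mean zero, by (2.1) and (5.3), and are $O_p(\sqrt{q_n/n})$ by (5.1). The third is $O_p(\sqrt{q_n}\,k_n^{-r}\rho_n)=o_p(\sqrt{q_n/n})$. With probability tending to one, the norm of the fourth is at most

$$2\Big(\mathbb E_n\big[\|\delta\|^2\,\mathbb I(|\epsilon|\le1/k_n)\big]\Big)^{1/2}\frac{\|v\|}{\sqrt n}=O_p\big(\sqrt{q_n/k_n}\;\rho_n\big)=O_p\big(\sqrt{q_n/n}\big).$$

On the left of (5.6), $\bar{\mathbb E}[\varphi\,\delta U']=(\Sigma,\,0)$ by (5.3). By (5.1), the sample average differs from this matrix by $O_p(\sqrt{q_nk_n/n})$. In view of (5.5), the left side is therefore $\Sigma\hat b+O_p(\sqrt{q_n}\,k_n/n)$. Hence $\|\Sigma\hat b\|=O_p(\sqrt{q_n/n})$, and (5.4) completes the proof. ∎
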